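# Prediction-powered Inference with More Experts than Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered inference (PPI) with a mixture of $K$ experts aims at the variance of the best linear mixture. Existing methods reach this variance by estimating the mixture weights or by balancing the labelled sample, and for dense weights they need many more labels than experts. We show that it can be reached even when the weights cannot be learned. Almost all of the $n$ labels are drawn at random from a pool of $N$ items. The remaining few are *probes*, placed so as to measure the oracle's correction directly. The number of experts that can be exploited has a sharp threshold at $K\asymp n\log(N/n)$. For pools of polynomial size, an explicit, unbiased, polynomial-time procedure gives valid intervals of oracle width below this threshold, assuming only fourth moments and no model for the label. For sub-Gaussian experts with a known joint law, the oracle is attainable below the threshold at every pool size. For Gaussian experts we find the exact asymptotic minimax risk over all adaptive labelling procedures: the fraction $u$ of the oracle's gain that is lost solves $u-1-\log u=2n\log(N/n)/K$.

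*Keywords:* Semi-supervised Inference, Mixture of Experts, Sampling Design, Minimax Theory.

## 1 Introduction

In many studies covariates are plentiful and labels are expensive. Prediction-powered inference (Angelopoulos et al., 2023) imputes the missing labels by a predictor $f$ and uses $n$ true labels to remove the bias. For the mean of $Y$, this replaces the variance $\mathsf{Var}(Y)/n$ by about $\mathsf{Var}(Y-f(X))/n$.

Gu, Kong and Xia (2026) extend PPI to $K$ predictors of unknown quality. Their benchmark is the oracle mixture of experts (MOE), the linear combination with the smallest residual variance $\sigma_*^2$. This oracle is at least as good as every single expert, and it can only improve when experts are added. Their feasible procedure estimates the weights, and its guarantee requires $K^4\log^2n\ll n$.

Estimating weights has a cost, already for one predictor (Mani et al., 2025). The analyses of regression adjustment by Wager et al. (2016) and Zhang, Brown and Cai (2019) lead to the oracle variance when the regression can be estimated consistently. For dense weights this requires $K\ll n$. Mou, Wainwright and Bartlett (2022) give lower bounds that tie efficiency to the complexity of the regression class.

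Existing ways of choosing the labelled items meet the same barrier. Active inference (Zrnic and Candès, 2024) adapts the sampling probabilities to a given predictor. Balanced designs (Deville and Tillé, 2004; Harshaw et al., 2024) avoid fitting weights, but their guarantees leave a fraction of order $K/n$ of the imbalance. Latin hypercube sampling is free of the dimension (Stein, 1987), but it needs independent inputs and the freedom to synthesize items. We therefore ask: *can the oracle MOE be matched with fewer labels than experts? If so, how many experts can $n$ labels support?*

Our starting point is that the oracle uses its $K$ weights to compute a single number, the effect on $Y$ of the imbalance between the labelled sample and the pool. This effect can be measured by labelling a few items that lie far out in the direction of the imbalance. A pool of size $N$ contains items about $\sqrt{\log(N/n)}$ standard deviations out.

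We turn this into three results.

1. We construct an unbiased estimator and bound its distance from the oracle for *every* finite pool and *every* labelling of it (Theorem 1). Under fourth moments, it yields intervals of oracle width when $K\ll n\log\min(n,N/n)$ (Theorem 2).
2. For arbitrarily dependent sub-Gaussian experts with a known law, $K\ll n\log(N/n)$ suffices for all $N$ (Theorem 3). With a large enough pool, the label budget does not depend on $K$.
3. We compute the exact minimax risk for Gaussian experts, which shows that the threshold cannot be improved (Theorem 4).

In the range $n\ll K\ll n\log(N/n)$, the experts are useless in the minimax sense if all labels are random, and no labelling procedure can learn a useful predictor (Theorem 5). Yet choosing a vanishing fraction of the labels recovers the whole oracle gain.

Several ingredients have precedents. Designs for one linear functional go back to Elfving (1952). Wang, Yang and Stufken (2019) show that extreme covariates improve slope estimates by a factor $\log N$ in a correctly specified linear model of fixed dimension, with no such gain for the intercept. The radius $\sqrt{\log(N/K)}$ is familiar from random polytopes (Litvak et al., 2005). Near-linearity along random directions was studied by Hall and Li (1993). We use Riesz products to approximate a linear projection, a device from Pisier's work on $K$-convexity (Pisier, 1989). Theorem 3 rests on the comparison theorem of van Handel (2025). To our knowledge, the threshold, the exact risk and the model-free procedures are new.

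Section 2 develops the method and Section 3 applies it to other targets. Section 4 establishes optimality, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Probe-powered Inference for the Mean

### 2.1 Variance reduction by the oracle MOE

Let $(X_j,Y_j)$, $j\in[N]$, be i.i.d. A *labelling procedure* sees every $X_j$, reveals at most $n$ labels, possibly at random and adaptively, and estimates $\theta_*=\mathbb EY$.

Let $\mathbf f=(f_1(X),\dots,f_K(X))^\top$ have nonsingular covariance, and put $Z=\mathsf{Cov}(\mathbf f)^{-1/2}(\mathbf f-\mathbb E\mathbf f)$. With $\beta_*=\mathbb E[YZ]$, write
$$Y=\theta_*+\langle\beta_*,Z\rangle+\zeta,\qquad \mathbb E\zeta=0,\quad \mathbb E[\zeta Z]=0,\quad \sigma_*^2=\mathbb E\zeta^2. \tag{1}$$
This is a projection and assumes no model. Put $\nu=(\mathbb E(Y-\theta_*)^4)^{1/4}$. We call a procedure *oracle-efficient* if $n\,\mathbb E(\hat\theta-\theta_*)^2\le(1+o(1))\sigma_*^2$. The distribution, $K$ and $N$ may all change with $n$. The Euclidean norm is denoted by $|\cdot|$.

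### 2.2 The oracle correction and its estimate

In this subsection the pool and its labels are fixed and arbitrary. Let $\mathbb P_N$ denote the average over $j\in[N]$, and let $\|g\|_p=(\mathbb P_N|g|^p)^{1/p}$. Centre and whiten the prediction vectors within the pool to obtain $z_1,\dots,z_N$ with $\mathbb P_Nz=0$ and $\mathbb P_Nzz^\top=\mathbf I_K$. If the pool covariance is singular, replace $K$ by its rank. If the rank is zero, make no correction and set $\Delta=1$ below.

Define
$$H_{jk}=\langle z_j,z_k\rangle,\qquad \Delta=\frac1{KN^2}\sum_{j,k}H_{jk}^2\min\Big\{1,\frac{|H_{jk}|}K\Big\}.$$
The *coherence* $\Delta$ depends only on unlabelled data. It satisfies
$$(8K)^{-1/2}\le\Delta\le1, \tag{2}$$
because $H_{jk}^2$ averages to $K$, and entries with $H_{jk}^2\le K/2$ account for at most half of this average. It is small when the prediction vectors of different items are nearly orthogonal. It is close to one when the experts are indicators of equally large disjoint strata.

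> **Algorithm 1 (probe-powered estimate).** *Input:* integers $b,m\ge1$ and $\lambda>0$.
>
> 1. Draw $I_0,I_1,\dots,I_b$ independently and uniformly from $[N]$.
> 2. With $r_j=\max\{|z_j|,\sqrt K\}$ and $t=\sqrt{\lambda/b}$, compute
> $$L_j^\pm=\prod_{i=1}^b\Big(1\pm\frac{tH_{I_ij}}{r_j}\Big),\qquad \omega_j=\frac{r_j}{2bt}(L_j^+-L_j^-).$$
> 3. Draw probes $J_1,\dots,J_m$ independently, with probabilities proportional to $|\omega_j|$.
> 4. Label the drawn items and return
> $$\hat\theta=\frac1b\sum_{i=1}^bY_{I_i}-\frac{\|\omega\|_1}m\sum_{l=1}^m\operatorname{sign}(\omega_{J_l})(Y_{J_l}-Y_{I_0}).$$
> If $\omega\equiv0$, omit the probes.

The products $L^\pm$ tilt the pool along and against the imbalance of the random sample. The algorithm takes $O(NK^2+NKb)$ arithmetic operations, apart from sampling. It never estimates the mixture weights.

We compare it with PPI based on the mixture fitted to *all* $N$ labels:
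$$\hat\theta^{\rm or}=\frac1b\sum_{i=1}^b\big(Y_{I_i}-\langle\beta_N,z_{I_i}\rangle\big),\qquad \beta_N=\mathbb P_N(zY).$$

**Theorem 1 (arbitrary pools).** *Let $\nu_N=\|Y-\mathbb P_NY\|_4$. For every pool and all labels, $\mathbb E\hat\theta=\mathbb P_NY$, and*
$$b\,\mathbb E(\hat\theta-\hat\theta^{\rm or})^2\le C\nu_N^2\Big[\frac K{m\lambda}\Big\{1+e^{2\lambda}\Delta\big(1+\sqrt{K/b}\big)\Big\}+\lambda^2e^\lambda\sqrt\Delta\Big], \tag{3}$$
*where $C$ is an absolute constant. In particular, if $\Delta<1$, $K\le b/\Delta$ and $\lambda=\frac14\log(1/\Delta)$, the right side is at most*
$$C'\nu_N^2\Big[\frac K{m\log(1/\Delta)}+\Delta^{1/5}\Big].$$

### 2.3 Probe-powered confidence intervals

We return to i.i.d. pools.

**Assumption 1.** There is a constant $M$ such that

- (a) $\mathbb E\langle v,Z\rangle^4\le M^4$ for all unit vectors $v$;
- (b) $0<\nu\le M\sigma_*<\infty$.

Part (a) is invariant under invertible linear maps of $\mathbf f$. It allows unbounded and strongly correlated experts. Constants in the rest of this section may depend on $M$ and on the level $\alpha$.

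**Lemma 1.** *Under Assumption 1(a), $\mathbb E\Delta\le C(K^{-1/2}+K/N)$.*

Residuals are unavailable when $K>n$, so we estimate the variance by replication. Put
$$\ell=\max\{1,\log\min(K,N/K)\},\qquad \delta=\Big(\frac K{n\ell}\Big)^{1/5},\qquad \eta=\delta+\frac{K+n}N.$$

> **Algorithm 2 (probe-powered interval).**
>
> 1. Set $B=\lceil1/\delta\rceil$, $n_0=\lfloor n/B\rfloor$, $m=\lceil\delta n_0\rceil$, $b=n_0-m-1$ and $\lambda=\delta\ell$.
> 2. Run Algorithm 1 independently $B$ times, obtaining $\hat\theta_1,\dots,\hat\theta_B$.
> 3. Let $\bar\theta$ be their mean, and let $\hat\sigma^2=\frac b{B-1}\sum_r(\hat\theta_r-\bar\theta)^2$.
> 4. Return $\bar\theta$ and $\mathcal C_\alpha=\big(\bar\theta\pm z_{\alpha/2}\hat\sigma/\sqrt{Bb}\big)$, where $z_{\alpha/2}$ is the upper normal quantile.

**Theorem 2 (mean value inference).** *Suppose Assumption 1 holds and $\delta\le1/16$. Then $\bar\theta$ is unbiased,*
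$$n\,\mathbb E(\bar\theta-\theta_*)^2\le(1+C\eta)\sigma_*^2,\qquad \mathbb P(\theta_*\in\mathcal C_\alpha)=1-\alpha+O(\eta^{1/3}).$$
*If $n\to\infty$, $N/n\to\infty$ and $K=o\big(n\log\min(n,N/n)\big)$, then $\eta\to0$ and $\mathcal C_\alpha$ has length $(2+o_p(1))z_{\alpha/2}\sigma_*/\sqrt n$.*

When $N$ is at most polynomial in $n$, the condition is $K=o(n\log(N/n))$. Only a fraction of about $\delta$ of the labels are probes. A different construction covers pools of any size.

**Theorem 3 (mean value inference+).** *Suppose that the law of $\mathbf f$ is known and that $\mathbb P(|\langle v,Z\rangle|>x)\le2e^{-x^2/(2M^2)}$ for all unit vectors $v$ and all $x\ge0$. Let $b,m\ge1$ and $s\ge2$ be integers with $N\ge b+1+ms$. There is an unbiased estimator, using $b+1$ random labels and $m$ probes, such that*
$$b\,\mathbb E\Big(\hat\theta-\theta_*-\frac1b\sum_{i=1}^b\zeta_i\Big)^2\le C\nu^2\Big(m^{-2/3}+\frac K{m\log s}\Big). \tag{4}$$
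*If also Assumption 1(b) holds, $n\to\infty$, $N/n\to\infty$ and $K=o(n\log(N/n))$, there is an oracle-efficient procedure with an asymptotically exact interval of oracle length.*

**Remark.** For $s\ge e^K$, the bound (4) is $O(\nu^2m^{-2/3})$ whatever $K$ is. A vanishing fraction of chosen labels then removes the linear effects of arbitrarily many dependent experts.

## 3 Applications

Each run of Algorithm 1 has the form $\sum_jw_jY_j$, with weights that do not depend on the labels. One labelled set therefore serves every response. The vector $\mathbf f$ may be any list of features built from the experts, and $K$ then counts the features.

### 3.1 M-estimation

Let $\theta_*\in\mathbb R^p$ solve $\mathbb E\mathbf g_\theta(X,Y)=0$, with $p$ fixed. Apply the weights of Algorithm 2 to each coordinate of $\mathbf g_\theta$, obtaining $\bar{\mathbf g}_\theta$ and $\hat\sigma_{\theta,1},\dots,\hat\sigma_{\theta,p}$. Define
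$$\mathcal C_\alpha^{\rm M}=\big\{\theta:\ |(\bar{\mathbf g}_\theta)_k|<z_{\alpha/(2p)}\hat\sigma_{\theta,k}/\sqrt{Bb}\ \text{ for all }k\in[p]\big\}.$$
Let $\mathbf W_*$ be the residual covariance of $\mathbf g_{\theta_*}$ after linear regression on $\mathbf f$.

**Corollary 1.** *Suppose Assumption 1(a) holds, $\delta\le1/16$, $\mathbb E|\mathbf g_{\theta_*}|^4\le M^4$ and $\mathbf W_*\succeq M^{-2}\mathbf I$. Then $\mathbb P(\theta_*\in\mathcal C_\alpha^{\rm M})\ge1-\alpha-O(\eta^{1/3})$. Moreover, for every $p\times K$ matrix $\mathbf A$,*
$$n\,\mathsf{Cov}(\bar{\mathbf g}_{\theta_*})\preceq(1+C\eta)\mathbf W_*\preceq(1+C\eta)\,\mathsf{Cov}(\mathbf g_{\theta_*}-\mathbf A\mathbf f).$$

This follows by applying Theorem 2 to the responses $a^\top\mathbf g_{\theta_*}$, with a union bound over coordinates for the coverage. Nothing is refitted as $\theta$ varies. No smoothness is used, so quantiles can be handled without smoothing the indicator.

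### 3.2 Regression and gated mixtures

In linear and logistic regression, labels enter the estimating equation only through $\mathbb E[XY]$. Take the features $X\otimes\mathbf f$. Under the conditions of Corollary 1, the estimate of $\mathbb E[XY]$ has covariance at most $(1+C\eta)\,\mathsf{Cov}\big(X(Y-\beta^\top\mathbf f)\big)/n$ in the Loewner order, for all mixtures $\beta$ at once.

Gu, Kong and Xia (2026) leave covariate-dependent weights open. If each weight $\beta_k(x)$ lies in the span of given functions $\phi_1,\dots,\phi_d$, take the features $f_k\phi_l$. When these satisfy Assumption 1, Theorem 2 matches the best gated mixture as long as $Kd=o(n\log\min(n,N/n))$. The gate is never estimated and introduces no bias.

## 4 Minimax Optimality

Fix $\sigma,\tau>0$. Let $\mathcal P$ contain all laws with $X=Z\sim\mathcal N(0,\mathbf I_K)$, $\sigma_*\le\sigma$ and $|\beta_*|\le\tau$ in (1). The conditional law of the label is otherwise arbitrary. Define
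$$\mathcal R_n=\inf\ \sup_{\mathcal P}\ n\,\mathbb E(\hat\theta-\theta_*)^2,$$
with the infimum over all labelling procedures. On this scale the sample mean has worst-case risk $\sigma^2+\tau^2$, and the oracle has $\sigma^2$.

**Theorem 4 (exact risk).** *Let $n\to\infty$, $N/n\to\infty$ and $n\log(N/n)/K\to R\in[0,\infty]$. Then*
$$\mathcal R_n\to\sigma^2+u(R)\,\tau^2,$$
*where $u(R)\in(0,1]$ solves $u-1-\log u=2R$ for finite $R$, and $u(\infty)=0$. The lower bound holds already in the linear model with independent $\mathcal N(0,\sigma^2)$ noise. The upper bound is attained by an unbiased, unweighted mean of $n$ labels chosen in advance.*

That linear model satisfies the assumptions of Theorems 2 and 3. Hence $K=o(n\log(N/n))$ is *necessary and sufficient* for uniform oracle efficiency over sub-Gaussian experts with a known law. For polynomial pools the same holds over the fourth-moment class with an unknown law. Here $M$ is any constant large enough to include the linear model.

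For example, $u(1/2)\approx0.16$, $u(1)\approx0.05$ and $u(2)\approx0.007$.

**Theorem 5 (random labels and learning).** *Consider the same linear model.*

- *(a) If the labelled items are chosen independently of the data, $n\to\infty$ and $K/n\to\infty$, the minimax risk tends to $\sigma^2+\tau^2$, whatever $N$ is.*
- *(b) If $n<K$, every predictor $\hat F$ trained on $n$ adaptively chosen labels satisfies*
$$\sup_{|\beta_*|\le\tau}\mathbb E\,\mathsf{Var}\big(Y-\hat F(X)\mid\hat F\big)\ge\sigma^2+(1-n/K)\tau^2,$$
*where $(X,Y)$ is a fresh observation.*

## 5 Discussions

With a few experts, additional unlabelled data stop helping once $N\gg n$. With many experts they continue to help, because a larger pool contains more informative items to label. The number of experts that each label supports is of order $\log(N/n)$.

The results have limits. The constants in Theorem 2 are not optimized, and its error terms decay slowly when $K>n$. We report no numerical experiments. The procedures of Theorems 3 and 4 use the law of the predictions, and we do not know polynomial-time implementations of them. Necessity is proved in the minimax sense, so special families of experts may allow more. Softmax gates are covered only to the extent that a fixed basis approximates them.

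## Appendix A: Proof of Lemmas and Theorems

### A.1 Proof of Theorem 1

Condition on $I_0$ and put $y_j=Y_j-Y_{I_0}$. Write $\operatorname{Ave}$ for the average over $(j,k)\in[N]^2$. Let $\xi_{ij}=H_{I_ij}/r_j$. The vectors $(\xi_{ij})_j$ are independent over $i$, and
$$\mathbb E\xi_{ij}=0,\qquad \mathbb E\xi_{ij}\xi_{ik}=c_{jk}:=\frac{H_{jk}}{r_jr_k},\qquad |c_{jk}|\le\min\Big\{1,\frac{|H_{jk}|}K\Big\}.$$
Put $\Gamma_{jk}=r_jr_k|c_{jk}|^3=H_{jk}^2|c_{jk}|/(r_jr_k)$. For every $g\ge0$,
$$\operatorname{Ave}\Gamma_{jk}\le\Delta,\qquad \operatorname{Ave}(g_jg_k\Gamma_{jk})\le\operatorname{Ave}\big(H_{jk}^2g_j^2/r_j^2\big)\le\|g\|_2^2. \tag{5}$$
The second statement uses $2xy\le x^2+y^2$, symmetry, and $N^{-1}\sum_kH_{jk}^2=|z_j|^2$.

*Step 1: decomposition.* Expanding the products gives
$$\omega_j=\frac{r_j}{bt}\sum_{A\subset[b],\ |A|\text{ odd}}t^{|A|}\prod_{i\in A}\xi_{ij}=\frac1b\sum_{i=1}^bH_{I_ij}+\tilde\omega_j,$$
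where $\tilde\omega_j$ collects the sets with $|A|\ge3$.

Given $I_1,\dots,I_b$, the probe correction has mean $\mathbb P_N(\omega y)$ and variance at most $m^{-1}\|\omega\|_1\mathbb P_N(|\omega|y^2)$. Since $\mathbb E\omega_j=0$, the estimator is unbiased. The linear part of $\omega$ contributes exactly $b^{-1}\sum_i\langle\beta_N,z_{I_i}\rangle$ to $\mathbb P_N(\omega y)$. Therefore
$$\mathbb E(\hat\theta-\hat\theta^{\rm or})^2\le\mathbb E\big(\mathbb P_N(\tilde\omega y)\big)^2+\frac1m\mathbb E\big[\|\omega\|_1\mathbb P_N(|\omega|y^2)\big]. \tag{6}$$

*Step 2: nonlinear terms.* Products over different sets $A$ are orthogonal, so
$$b\,|\mathbb E\tilde\omega_j\tilde\omega_k|\le\frac{r_jr_k}\lambda\sum_{d\ge3}\binom bd\Big(\frac{\lambda|c_{jk}|}b\Big)^d\le\lambda^2e^\lambda\Gamma_{jk}.$$
By Cauchy–Schwarz and (5) with $g=y^2$,
$$b\,\mathbb E\big(\mathbb P_N(\tilde\omega y)\big)^2\le\lambda^2e^\lambda\operatorname{Ave}(|y_jy_k|\Gamma_{jk})\le\lambda^2e^\lambda\sqrt\Delta\,\|y\|_4^2. \tag{7}$$

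*Step 3: total mass of the products.* Let $L$ be either $L^+$ or $L^-$, and let $A_0=1+e^{2\lambda}\Delta(1+\sqrt{K/b})$. We claim that for fixed $g\ge0$,
$$\mathbb E\big(\mathbb P_N(rg|L|)\big)^2\le CKA_0\|g\|_2^2. \tag{8}$$

Write $|L|=L+2L_-$, where $L_-=\max(-L,0)$. We have
$$\mathbb EL_jL_k=(1+\lambda c_{jk}/b)^b\le e^{\lambda|c_{jk}|}\le e+\lambda^3e^\lambda|c_{jk}|^3.$$
Since $\mathbb P_Nr^2\le2K$, (5) gives
$$\mathbb E\big(\mathbb P_N(rgL)\big)^2\le(2eK+\lambda^3e^\lambda)\|g\|_2^2.$$
This is at most $CKA_0\|g\|_2^2$, because $1\le8K\Delta$ by (2).

If $L_j<0$, some factor is negative. Such a factor has $t|\xi_{ij}|>1$ and absolute value at most $t|\xi_{ij}|$. Every factor has second moment at most $1+\lambda/b$. A union bound over the factors yields
$$\mathbb E(L_j)_-^2\le\lambda e^\lambda\,\mathbb E\big[\xi_{1j}^2\mathbb I\{t|\xi_{1j}|>1\}\big].$$
Consequently,
$$\mathbb E\,\mathbb P_N(r^2L_-^2)\le\lambda e^\lambda\operatorname{Ave}\big(H_{jk}^2\mathbb I\{|H_{jk}|>\sqrt K/t\}\big)\le\lambda e^\lambda K\Delta\max\{1,t\sqrt K\}\le CKA_0.$$
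Cauchy–Schwarz bounds $\mathbb E(\mathbb P_N(rgL_-))^2$ by this quantity times $\|g\|_2^2$. This proves (8).

*Step 4: conclusion.* We have $|\omega_j|\le r_j(|L_j^+|+|L_j^-|)/(2\sqrt{b\lambda})$. Apply (8) with $g=1$ and with $g=y^2$, and use Cauchy–Schwarz:
$$\mathbb E\big[\|\omega\|_1\mathbb P_N(|\omega|y^2)\big]\le\frac{CKA_0}{b\lambda}\|y\|_4^2.$$
Insert this and (7) into (6), and average over $I_0$. Since $\mathbb E\|y\|_4^2\le4\nu_N^2$, we obtain (3). The last statement follows by substitution. ∎

### A.2 Proof of Lemma 1

We use Theorem 3.1 of Oliveira (2013). Let $W_1,\dots,W_k\in\mathbb R^d$ be i.i.d., with $\mathbb EWW^\top=\mathbf I$ and $\mathbb E\langle v,W\rangle^4\le h^2|v|^4$ for all $v$. Then, with probability at least $1-\gamma$,
$$\frac1k\sum_jW_jW_j^\top\succeq\Big(1-C_0h\sqrt{\frac{d+2\log(2/\gamma)}k}\Big)\mathbf I,$$
where $C_0$ is an absolute constant.

The vectors $W_j=(1,Z_j^\top)^\top$ satisfy the hypothesis with $h=2M^2$, and $\mathbb E|W|^4\le CK^2$. Since $\Delta\le1$, we may assume that $N/K$ exceeds a large constant. Put
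$$\hat\Sigma=N^{-1}\sum_{j\ge1}W_jW_j^\top,\qquad \Sigma'=N^{-1}\sum_{j\ge3}W_jW_j^\top.$$
The event $\mathcal E=\{\Sigma'\succeq\mathbf I/2\}$ has probability at least $1-2e^{-cN}$.

On $\mathcal E$ we have $1+H_{jk}=W_j^\top\hat\Sigma^{-1}W_k$. Thus $H_{11}\le2|W_1|^2$, and $\mathbb E[H_{11}^2\mathbb I_{\mathcal E}]\le CK^2$.

Two applications of the Sherman–Morrison formula give $|W_1^\top\hat\Sigma^{-1}W_2|\le|W_1^\top\Sigma'^{-1}W_2|$. Since $W_1,W_2,\Sigma'$ are independent, integrating first over $W_2$ shows that
$$\mathbb E[|H_{12}|^3\mathbb I_{\mathcal E}]\le C\,\mathbb E|W_1|^3\le CK^{3/2}.$$
Finally, $|H_{jk}|\le N$ always. By exchangeability,
$$\mathbb E\Delta\le CK/N+CK^{-1/2}+2N^2e^{-cN},$$
and the last term is $O(1/N)$. ∎

### A.3 Proof of Theorem 2

*Step 1: one run.* Since $\ell\le K$, we have $n\ge\delta^{-5}$. It follows that $m\ge\delta^2n/4$, $b\ge\delta n/8$ and $Bb=n(1-O(\delta))$. Hence
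$$K/(m\lambda)\le4\delta^2,\qquad K/b\le\ell,\qquad \lambda\le\ell/16.$$
Lemma 1 gives $\mathbb E\Delta\le Ce^{-\ell/2}$. Also $\mathbb E\nu_N^4\le16\nu^4$, so
$$\mathbb E[\nu_N^2\Delta]\le\mathbb E[\nu_N^2\sqrt\Delta]\le C\nu^2e^{-\ell/4}.$$
For a given $\Delta$, the bound (3) increases with $K$, so a deficient rank does no harm. Averaging it over the pool yields
$$b\,\mathbb E(\hat\theta_r-\hat\theta_r^{\rm or})^2\le C\nu^2\delta^2. \tag{9}$$

*Step 2: risk.* Given the pool and its labels, the runs are i.i.d. with mean $\mathbb P_NY$. Thus $\bar\theta$ is unbiased. Least squares optimality of $\beta_N$ gives
$$b\,\mathbb E(\hat\theta_r^{\rm or}-\mathbb P_NY)^2\le\mathbb E\,\mathbb P_N\zeta^2=\sigma_*^2.$$
Together with (9),
$$\mathbb E(\bar\theta-\theta_*)^2\le\frac{(\sigma_*+C\nu\delta)^2}{Bb}+\frac{\nu^2}N.$$
Assumption 1(b) gives the risk bound.

*Step 3: coverage.* We may assume that $\eta$ is below a small constant. Note that $(\mathbb E\zeta^4)^{1/4}\le\nu+M|\beta_*|\le C\sigma_*$.

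Put $\tilde\zeta=\zeta-\mathbb P_N\zeta$ and $s_N^2=\mathbb P_N\tilde\zeta^2$. For run $r$, using its own indices, define
$$T_r=b^{-1/2}\sum_{i=1}^b\tilde\zeta_{I_i},\qquad D_r=\sqrt b(\hat\theta_r-\mathbb P_NY)-T_r.$$
Given the pool, the pairs $(T_r,D_r)$ are i.i.d. and centred.

Let $\Pi$ project $\mathbb R^N$ onto the span of the constant and the experts. The residual vector of the pool oracle is $\zeta-\Pi\zeta$. On the event $\mathcal E$ of A.2, $\|\Pi\zeta\|_2^2\le2|\mathbb P_N(\zeta W)|^2$. Since $\mathbb E[\zeta W]=0$,
$$\mathbb E\|\Pi\zeta\|_2^2\le\frac2N\mathbb E[\zeta^2|W|^2]+\big(\mathbb E\zeta^4\,\mathbb P(\mathcal E^c)\big)^{1/2}\le C\sigma_*^2\frac KN.$$
With (9), this gives $\mathbb ED_r^2\le C\sigma_*^2\eta$. Therefore
$$\sqrt{Bb}(\bar\theta-\theta_*)=B^{-1/2}\sum_rT_r+D,\qquad \mathbb ED^2\le C\sigma_*^2\eta,$$
where $D=B^{-1/2}\sum_rD_r+\sqrt{Bb}(\mathbb P_NY-\theta_*)$.

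Let $s_T$ be the sample standard deviation of the $T_r$. Fourth moments give
$$\mathbb E(s_N^2-\sigma_*^2)^2\le C\sigma_*^4/N,\qquad \mathbb E(s_T^2-s_N^2)^2\le C\sigma_*^4/B.$$
The sample standard deviation is a seminorm, so $\mathbb E(\hat\sigma-s_T)^2\le\mathbb ED_1^2$. By Chebyshev's inequality, outside an event of probability $O(\eta^{1/3})$,
$$\max\{|D|,\ |s_N-\sigma_*|,\ |\hat\sigma-\sigma_*|\}\le\eta^{1/3}\sigma_*.$$

Let $T=\sum_rT_r/(\sqrt B\,s_N)$. Apply the Berry–Esseen theorem conditionally on the pool, on the event $s_N\ge\sigma_*/2$. It shows that $T$ is within $O(n^{-1/2})$ of the standard normal in Kolmogorov distance. Outside the exceptional event, coverage lies between the events $|T|\le z_{\alpha/2}\pm C\eta^{1/3}$. This proves the coverage bound, and also the length statement when $\eta\to0$.

*Step 4: the range of $K$.* Let $\ell_0=\log\min(n,N/n)\to\infty$ and $K=o(n\ell_0)$. Then $(K+n)/N\to0$. If $K\le n/\ell_0$, we have $\delta^5\le1/\ell_0$. Otherwise, eventually $\min(K,N/K)\ge e^{\ell_0}/\ell_0$, so $\ell\ge\ell_0/2$ and $\delta^5\le2K/(n\ell_0)$. In both cases $\delta\to0$. ∎

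### A.4 Proof of Theorem 3

Corollary 1.2 of van Handel (2025), which builds on work of Talagrand and J. Liu, states the following. If a centred vector $\xi$ satisfies $\mathbb P(|\langle v,\xi\rangle|>x)\le2e^{-x^2/2}$ for all unit $v$ and all $x\ge0$, then it can be coupled with a standard Gaussian vector $G$ so that $\xi=c\,\mathbb E[G\mid\xi]$, with $c$ universal.

Thus $Z=\kappa\,\mathbb E[G\mid Z]$ with $\kappa=cM$. To *lift* an item is to draw $G$ from this conditional law given its $Z$, using fresh randomness.

*Step 1: construction.* Set
$$\rho^2=\min\{m^{-1/3}/8,\ (\log s)/(2K)\}.$$
Let $\Lambda(v,g)$ be the density of $\mathcal N(\rho v,(1-\rho^2)\mathbf I)$ relative to $\mathcal N(0,\mathbf I)$, evaluated at $g$. It is symmetric in $(v,g)$ and has Gaussian mean one in each argument.

Label items $1,\dots,b+1$, and write $Y_0=Y_{b+1}$. Form $m$ disjoint batches of $s$ further items. For batch $l$:

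1. Lift items $1,\dots,b$ afresh, and let $V_l$ be the sum of their lifts divided by $\sqrt b$.
2. Draw a uniform sign $\varsigma_l$, and lift each item $j$ of the batch to $G_j$.
3. Label one item $J_l$ of the batch, chosen with probability proportional to $\Lambda(\varsigma_lV_l,G_j)$.

Let $\bar\Lambda_l$ be the batch average of these weights, and put
$$Q_l=\varsigma_l\bar\Lambda_l(Y_{J_l}-Y_0),\qquad \hat\theta=\frac1b\sum_{i=1}^bY_i-\frac{\kappa^2}{\rho\sqrt b}\cdot\frac1m\sum_{l=1}^mQ_l.$$

*Step 2: conditional mean.* Let $\mathcal F$ be generated by the first $b+1$ items and their labels. Given $\mathcal F$, the $Q_l$ are i.i.d. Each $V_l$ is marginally standard Gaussian, and $\mathbb E[V_l\mid\mathcal F]=\sqrt b\,\bar Z/\kappa$, where $\bar Z=b^{-1}\sum_{i\le b}Z_i$.

Put $h(g)=\mathbb E[Y\mid G=g]$. The lift is independent of $Y$ given $Z$, so $\mathbb E[h(G)G]=\beta_*/\kappa$. Integration against $\Lambda$ multiplies the Hermite component of degree $d$ by $\rho^d$. Averaging over the sign removes $Y_0$ and all even components. Hence
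$$\mathbb E[Q_l\mid\mathcal F,V_l]=\frac\rho\kappa\langle\beta_*,V_l\rangle+q(V_l),\qquad \mathbb Eq(V_l)=0,\quad \mathbb Eq(V_l)^2\le\rho^6\nu^2.$$
Given $\mathcal F$, the linear term contributes exactly $\langle\beta_*,\bar Z\rangle$ to the mean of the correction. So $\hat\theta$ is unbiased, and the left side of (4) is at most
$$\kappa^4\Big(\rho^4\nu^2+\frac{\mathbb EQ_1^2}{\rho^2m}\Big). \tag{10}$$

*Step 3: probe variance.* We have $\mathbb EQ_1^2=\mathbb E\big[\bar\Lambda_1s^{-1}\sum_j\Lambda(\varsigma_1V_1,G_j)(Y_j-Y_0)^2\big]$. Separating the diagonal terms gives
$$\mathbb EQ_1^2\le\mathbb E(Y-Y_0)^2+s^{-1}\mathbb E\big[\Lambda(V,G)^2(Y-Y_0)^2\big],$$
where $V$ is standard Gaussian and independent of $(G,Y,Y_0)$. A Gaussian integral yields
$$\mathbb E_V\Lambda(V,G)^2=(1-\rho^4)^{-K/2}\exp\{\rho^2|G|^2/(1+\rho^2)\}.$$
Since $\rho^2\le1/8$, the $L^2$ norm of this variable is at most
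$$(1-\rho^4)^{-K/2}(1-4\rho^2)^{-K/4}\le e^{2K\rho^2}\le s.$$
Cauchy–Schwarz gives $\mathbb EQ_1^2\le C\nu^2$. Substituting in (10) proves (4).

*Step 4: inference.* Choose $\delta\to0$ so slowly that $\delta^2n\to\infty$ and $K=o(\delta^2n\log(N/n))$. Take $B,m,b$ as in Algorithm 2 with this $\delta$, and take $s=\lfloor N/n\rfloor$. Then $B(b+1+ms)\le N$, so the construction can be run on $B$ disjoint sub-pools.

The runs are i.i.d. By (4), $\sqrt b(\hat\theta_r-\theta_*)=T_r+D_r$, where $T_r$ is a normalized sum of $b$ independent residuals, $\mathbb ED_r=0$ and $\mathbb ED_r^2=o(\sigma_*^2)$. This gives oracle efficiency. The tail condition implies Assumption 1(a) with another constant, so the coverage argument of A.3 applies with $s_N$ replaced by $\sigma_*$. ∎

### A.5 A lemma on Gaussian pools

Let $\psi(a)=(a-1-\log a)/2$. For $0<a<1$, Chernoff's bound and Cramér's theorem give
$$e^{-K\psi(a)-o(K)}\le\mathbb P(\chi_K^2\le aK)\le e^{-K\psi(a)}. \tag{11}$$
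For an $n$-subset $S$ of the pool, let $\mathbf Z_S$ be the $n\times K$ matrix with rows $Z_j$, $j\in S$, and singular values $s_i(\mathbf Z_S)$.

**Lemma 2.** *In the setting of Theorem 4, let $R<\infty$, $u=u(R)$ and $\epsilon>0$. There are $C=C(R)$ and $c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-cK}$:*

- *(i) $\max_Ss_{\max}(\mathbf Z_S)\le C\sqrt K$ and $\max_j\big||Z_j|/\sqrt K-1\big|\le\epsilon$;*
- *(ii) $\min_Ss_{\min}^2(\mathbf Z_S)\ge(u-\epsilon)K$;*
- *(iii) $\max_S\|\mathbf Z_S\mathbf Z_S^\top/K-\mathbf I\|_F^2\le C(1+n^2/K)$;*
- *(iv) if $R>0$, then $\min_S|\sum_{j\in S}Z_j|^2\le(u+\epsilon)nK$.*

Part (ii) is the usual union bound for restricted isometry constants (see Bah and Tanner, 2010). Part (iv) combines a second moment with concentration, following Frieze (1990).

*Proof.* The assumptions give $n=o(K)$, $\log N=o(K)$ and $\log\binom Nn\le(R+o(1))K$. Part (i) follows from $\mathbb Es_{\max}\le\sqrt K+\sqrt n$, Gaussian concentration and union bounds.

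For (ii), fix $0<a<u$, so that $\psi(a)>R$. An $\epsilon'$-net of the unit sphere of $\mathbb R^n$ has size $e^{o(K)}$. By (11), with probability $1-e^{-cK}$, we have $|\mathbf Z_S^\top w|^2>aK$ for all $S$ and all $w$ in the net. By (i), $s_{\min}\ge(\sqrt a-C\epsilon')\sqrt K$. Take $a$ close to $u$ and $\epsilon'$ small.

For (iii), the function $d_S=\{\sum_i(s_i-\sqrt K)^2\}^{1/2}$ is 1-Lipschitz in the Frobenius norm, and
$$\mathbb Ed_S^2\le K^{-1}\mathbb E\|\mathbf Z_S\mathbf Z_S^\top-K\mathbf I\|_F^2=n(n+1).$$
Concentration and a union bound give $\max_Sd_S\le n+1+C\sqrt K$. Now use $\|\mathbf Z_S\mathbf Z_S^\top-K\mathbf I\|_F\le(s_{\max}+\sqrt K)d_S$.

For (iv), fix $a\in(u,1)$, so that $\psi(a)<R$. Form $n$ disjoint batches of size $s=\lfloor N/n\rfloor$, and consider the $s^n$ sets with one item from each batch. Put $V_S=n^{-1/2}\sum_{j\in S}Z_j$. Let $Q$ count these sets with $|V_S|^2\le aK$.

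If two sets share $qn$ items, then $V_S$ and $V_{S'}$ are standard Gaussian with correlation $q$. For every $t\ge0$,
$$\mathbb P\big(|V_S|^2+|V_{S'}|^2\le2aK\big)\le e^{taK}\big[(1+t)^2-t^2q^2\big]^{-K/2}.$$
Take $t_0=1/a-1$ and $t=(2-q)t_0/2$. Since $(2-q)(1+q)\ge2$,
$$(1+t)^2-t^2q^2\ge1+(2-q)t_0+\tfrac12(2-q)(1-q)t_0^2\ge(1+t_0)^{2-q},$$
where the last step is Taylor's theorem. The pair probability is therefore at most $e^{-(2-q)K\psi(a)}$.

The fraction of pairs sharing $k$ items is at most $\binom nks^{-k}$. Eventually $n\log s\ge K\psi(a)$, so (11) gives
$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le e^{o(K)}\sum_{k=0}^n\binom nk\Big(\frac{e^{K\psi(a)/n}}s\Big)^k\le e^{o(K)}2^n=e^{o(K)}.$$
Thus $\mathbb P(\min_S|V_S|\le\sqrt{aK})\ge e^{-o(K)}$. The minimum is a 1-Lipschitz function of the Gaussian pool. Its lower tail bound forces $\mathbb E\min_S|V_S|\le\sqrt{aK}+o(\sqrt K)$. Its upper tail bound then proves (iv), on taking $a$ close to $u$. ∎

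### A.6 Proof of Theorem 4

*Step 1: lower bound.* First let $R<\infty$. In the linear model, take independent priors $\theta_*\sim\mathcal N(0,1)$ and $\beta_*\sim\mathcal N(0,\tau_1^2\mathbf I/K)$, with $\tau_1<\tau$. We may assume that the procedure reveals exactly $n$ distinct labels, forming a set $S$.

Its selection probabilities depend only on data already observed, so they cancel from Bayes' formula. The posterior of $\theta_*$ is therefore Gaussian, with the same variance as for a fixed design:
$$v_S=\min_{w\in\mathbb R^n}\Big\{(1-\mathbf 1^\top w)^2+\sigma^2|w|^2+\frac{\tau_1^2}K|\mathbf Z_S^\top w|^2\Big\}.$$
Fix $0<\epsilon<u$ and put $v_0=\sigma^2+(u-\epsilon)\tau_1^2$. By Lemma 2(ii) and $|w|^2\ge(\mathbf 1^\top w)^2/n$, with probability tending to one,
$$v_S\ge(1+n/v_0)^{-1}\quad\text{for all }S.$$

Consider the loss $\min\{n(\hat\theta-\theta_*)^2,A\}$. It is symmetric and nondecreasing in the absolute error, so the Gaussian posterior mean minimizes its posterior expectation. The prior probability that $|\beta_*|>\tau$ tends to zero. As the loss is bounded,
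$$\liminf\mathcal R_n\ge\mathbb E\min\{v_0\chi_1^2,A\}.$$
Let $A\to\infty$, $\epsilon\to0$ and $\tau_1\to\tau$. For $R=\infty$, the same argument with $\tau_1=0$ gives the lower bound $\sigma^2$ and does not need Lemma 2.

*Step 2: the design.* Let $0<R<\infty$ and $U_j=Z_j/|Z_j|$. Choose the $n$-subset $S$ that minimizes $|\sum_{j\in S}U_j|$, breaking ties by index. Let $\hat\theta$ be the mean of its labels.

On the event of Lemma 2 with $\epsilon\le1/2$, part (i) gives
$$\Big|\sum_{j\in S'}(Z_j-\sqrt KU_j)\Big|\le2C\epsilon\sqrt{nK}$$
for every $n$-subset $S'$. Parts (iv) and (iii) therefore imply
$$\frac1n\mathbb E\Big|\sum_{j\in S}U_j\Big|^2\le u+o(1),\qquad \frac1n\mathbb E\sum_{j\ne k\in S}\langle U_j,U_k\rangle^2=o(1). \tag{12}$$
The exceptional event contributes at most $ne^{-cK}=o(1)$ to each expression.

*Step 3: risk for arbitrary labels.* Expand $\mathbb E[Y\mid U]=\theta_*+\sum_{d\ge1}g_d(U)$ in spherical harmonics, and put $a_d=\mathbb Eg_d(U)^2$. Let $P_d$ be the Gegenbauer polynomial of the sphere, normalized by $P_d(1)=1$.

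We use two classical facts (Atkinson and Han, 2012, Chapter 2). First, for a Haar orthogonal matrix $O$ and unit vectors $x,x'$,
$$\mathbb E\big[g_d(Ox)g_{d'}(Ox')\big]=\mathbb I\{d=d'\}\,a_dP_d(\langle x,x'\rangle).$$
Second, $P_d(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^d$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{K-1}$. In particular,
$$P_1(t)=t,\qquad |P_d(t)|\le t^2+\frac1{K-1}\quad(d\ge2). \tag{13}$$

Rotating the whole pool preserves both its law and the set $S$. Hence $\hat\theta$ is unbiased. Given $U_1,\dots,U_N$, the labels are independent, so
$$n\,\mathsf{Var}(\hat\theta)=\mathbb E\,\mathsf{Var}(Y\mid U)+\sum_{d\ge1}\frac{a_d}n\,\mathbb E\sum_{j,k\in S}P_d(\langle U_j,U_k\rangle).$$
By (12), (13) and $n=o(K)$, the coefficient of $a_1$ is at most $u+o(1)$. The coefficients of all other $a_d$ are at most $1+o(1)$, uniformly in $d$. Thus
$$n\,\mathsf{Var}(\hat\theta)\le(1+o(1))\mathsf{Var}(Y)-(1-u)a_1.$$

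Finally, $\sqrt{a_1}=|\mathbb E[(Y-\theta_*)\sqrt KU]|$. For every unit vector $v$,
$$\mathbb E\langle v,\sqrt KU-Z\rangle^2=K^{-1}\mathbb E(\sqrt K-|Z|)^2\le2/K.$$
So $\big|\sqrt{a_1}-|\beta_*|\big|\le\sqrt{2\mathsf{Var}(Y)/K}$. Since $\mathsf{Var}(Y)=\sigma_*^2+|\beta_*|^2$, the risk is at most $\sigma^2+u\tau^2+o(1)$, uniformly over $\mathcal P$.

*Step 4: endpoints.* For $R=0$, the mean of the first $n$ labels attains the bound.

For $R=\infty$, fix a finite $R'>0$. Append independent standard normal coordinates to each $Z_j$ until the dimension is $\lceil n\log(N/n)/R'\rceil$. This changes neither $\sigma_*$ nor $|\beta_*|$. Steps 2 and 3 give limiting risk at most $\sigma^2+u(R')\tau^2$. Let $R'\to\infty$. ∎

### A.7 Proof of Theorem 5

For (a), the set $S$ is independent of the pool and $n=o(K)$, so $s_{\min}^2(\mathbf Z_S)/K\to1$ in probability. Step 1 of A.6 applies with $u=1$. The sample mean attains the resulting bound.

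For (b), set $\theta_*=0$ and draw $\beta_*$ uniformly from the sphere of radius $\tau$. Reveal all noise variables to the learner. Each query then reveals at most one new coordinate of $\beta_*$, in an orthonormal system chosen from past observations.

By induction, the unrevealed component is conditionally uniform on a sphere in the orthogonal complement. After $n$ coordinates it has conditional mean zero and expected squared norm $(1-n/K)\tau^2$. Every estimate $\hat\beta$ therefore has Bayes risk at least $(1-n/K)\tau^2$.

We may assume that $\hat F$ is square-integrable. Put $\hat\beta=\mathbb E[\hat F(X)Z\mid\hat F]$. Bessel's inequality gives
$$\mathsf{Var}\big(Y-\hat F(X)\mid\hat F\big)\ge\sigma^2+|\hat\beta-\beta_*|^2,$$
and taking expectations completes the proof. ∎
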